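\documentclass[a4paper,11pt]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Cov}{Cov}

\title[On the Belfiore--Sol\'e conjecture]{On the Belfiore--Sol\'e conjecture for extremal unimodular lattices and for almost all unimodular lattices of large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Belfiore and Sol\'e conjectured that the secrecy function of a unimodular lattice is largest at $y=1$. We prove this for every extremal unimodular lattice, even or odd, and for every unimodular lattice of dimension $n$ and minimal norm at least $(n+12)/4\pi$. We also prove it for all but a proportion $e^{-n^2/100}$ of the isometry classes of unimodular lattices in each sufficiently large dimension $n$. Finally, we give a sufficient condition for the conjecture which involves only one value of the theta series.
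\end{abstract}
\maketitle

\section{Introduction}
The secrecy function of a unimodular lattice $\Lambda\subset\R^n$ is
\[
\Xi_\Lambda(y)=\frac{\Theta_{\Z^n}(yi)}{\Theta_\Lambda(yi)}\quad(y>0),
\qquad\text{where}\qquad
\Theta_\Lambda(\tau)=\sum_{x\in\Lambda}e^{\pi i\|x\|^2\tau}.
\]
Its maximum, the secrecy gain, was introduced by Belfiore and Oggier \cite{BO} as a design criterion for Gaussian wiretap codes. The function is invariant under $y\mapsto1/y$, and the conjecture of Belfiore and Sol\'e \cite{BS} places the maximum at the fixed point $y=1$.

Ernvall-Hyt\"onen \cite{EH} proved the conjecture for the extremal even unimodular lattices of dimension at most $80$, by reducing it to a question about one polynomial in each dimension. It has since been verified in dimensions up to $23$ by Lin and Oggier \cite{LO}, and for further special families, some of them infinite, by Pinchak \cite{P} and by Pinchak and Sethuraman \cite{PS}. Recent work has concentrated on the related inequality $\Xi_\Lambda\geq1$, a case of a question of Regev and Stephens-Davidowitz \cite{RS2}. Kominers proved it in dimensions up to $32$ and for lattices from binary self-dual codes \cite{K1,K2}, and Shi, Dai and Sol\'e \cite{SDS} proved it for all extremal unimodular lattices. This inequality does not locate the maximum.

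We call $\Xi_\Lambda$ \emph{unimodal} if it increases strictly on $(0,1]$ and decreases strictly on $[1,\infty)$. Since $\Xi_\Lambda(y)\to1$ as $y\to\infty$, unimodality implies both the conjecture and the inequality $\Xi_\Lambda>1$. We prove two theorems.

\begin{theorem}\label{extremal}
Let $\Lambda$ be a unimodular lattice, even or odd, of dimension $n$ and minimal norm $\mu$. Then $\Xi_\Lambda$ is unimodal in each of the following cases:
\begin{itemize}
\item[(a)] $\Lambda$ is extremal, that is, $\mu\geq2\lfloor n/24\rfloor+2$;
\item[(b)] $4\pi\mu\geq n+12$;
\item[(c)] $4\pi\mu\geq n+5$ and $n\geq64$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{almostall}
Let $n$ be sufficiently large. Let $\mathcal G$ be the set of isometry classes of odd unimodular lattices of dimension $n$ or, if $8\mid n$, that of the even ones.
\begin{itemize}
\item[(a)] With at most $e^{-n^2/100}|\mathcal G|$ exceptions, the lattices $\Lambda\in\mathcal G$ satisfy $\Xi_\Lambda(y)<\Xi_\Lambda(1)$ for all $y\neq1$.
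\item[(b)] With at most $e^{-n^{3/2}/50}|\mathcal G|$ exceptions, the lattices $\Lambda\in\mathcal G$ have a unimodal secrecy function.
\end{itemize}
\end{theorem}

Theorem \ref{extremal}(a) contains the main theorem of \cite{EH} and the inequality of \cite{SDS} for extremal lattices, and it applies to Sakamoto's lattices of dimension $88$ \cite{Sa}. For even extremal lattices, unimodality can also be deduced from the argument in \cite[Section 5.1]{SDS}, which uses a theorem of Duke and Jenkins on the zeros of the extremal modular form. For the other lattices in Theorem \ref{extremal}, the minimal norm does not in general determine the theta series.

To our knowledge, Theorem \ref{almostall} is the first result which establishes the conjecture for a positive proportion of the unimodular lattices in high dimension. Every isometry class is counted once there, without the weights of the mass formula. We do not prove the conjecture for all unimodular lattices.

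Both proofs rest on lower bounds for the variance of $\|x\|^2$ under the discrete Gaussian distribution. The bound behind Theorem \ref{extremal} comes from the mass at the origin. For Theorem \ref{almostall} we show that a small variance forces an excess of linearly independent short vectors, and Siegel's theorem, in a degree proportional to $n$, shows that such an excess is very rare. The last section explains what the arguments give for an individual lattice.

\section{Preliminaries and lemmas}
The norm of a vector $x$ is $\|x\|^2$. A lattice is integral if all its inner products are integers, and unimodular if it equals its dual. By a theorem of Rains and Sloane \cite{RaS}, a unimodular lattice has $\mu\leq2\lfloor n/24\rfloor+2$, except that $\mu=3$ is possible for $n=23$. Our use of the word extremal includes this exception.

Write $\theta_\Lambda(y)=\Theta_\Lambda(yi)$ and $T=T(x)=\pi\|x\|^2$. Let $\PP_y$ be the probability distribution on $\Lambda$ which gives $x$ the weight $e^{-yT(x)}/\theta_\Lambda(y)$, and let $\E_y$ be the corresponding expectation. The mean and the variance of $T$ are
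\[
m_\Lambda(y)=-(\log\theta_\Lambda)'(y)\qquad\text{and}\qquad v_\Lambda(y)=-m_\Lambda'(y).
\]
Thus $m_\Lambda$ decreases strictly to $0$ if $\Lambda\neq\{0\}$. For a unimodular lattice, Poisson summation gives $\theta_\Lambda(1/y)=y^{n/2}\theta_\Lambda(y)$. Consequently
\begin{equation}\label{basic}
\Xi_\Lambda(1/y)=\Xi_\Lambda(y),\qquad m_\Lambda(1)=\frac n4,\qquad(\log\Xi_\Lambda)'=m_\Lambda-nm_\Z .
\end{equation}
To prove unimodality it is therefore enough to show that $m_\Lambda(y)<nm_\Z(y)$ for $y>1$. The idea of obtaining moments by differentiating the Poisson formula is familiar from the work of Banaszczyk \cite{Ba}. We begin with the lattice $\Z$.

\begin{lemma}\label{Z}
For $y\geq1$ we have $(1/m_\Z)'(y)<12e^{\pi(y-1)}$ and $m_\Z(y)\geq\frac14e^{-\pi(y-1)}$.
\end{lemma}
\begin{proof}
Put $q=e^{-\pi y}\leq e^{-\pi}$. Then
\[
\Big(\frac1{m_\Z}\Big)'=\frac{v_\Z}{m_\Z^2}
=\frac{\theta_\Z\sum_{j\geq1}j^4q^{j^2}}{2\big(\sum_{j\geq1}j^2q^{j^2}\big)^2}-1
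\leq\frac{(1+2q+3q^4)(1+17q^3)}{2q}-1\leq\frac{1+20q^3}{2q}.
\]
As $\frac12e^\pi(1+20e^{-3\pi})<11.6$, the first claim follows. Integrating it, we get
$1/m_\Z(y)\leq4+\frac{12}{\pi}(e^{\pi(y-1)}-1)\leq4e^{\pi(y-1)}$.
\end{proof}

The next lemma reduces unimodality to an estimate at a single point.

\begin{lemma}\label{test}
If $\Lambda$ is unimodular and $\theta_\Lambda(1)\leq1+\frac n{12}$, then $\Xi_\Lambda$ is unimodal.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality,
\[
m_\Lambda^2\leq\PP_y(x\neq0)\,\E_yT^2=(1-1/\theta_\Lambda)(v_\Lambda+m_\Lambda^2),
\]
so that $v_\Lambda/m_\Lambda^2\geq1/(\theta_\Lambda-1)$. Nonzero vectors have $T\geq\pi$, and hence $\theta_\Lambda(y)-1\leq\frac n{12}e^{-\pi(y-1)}$ for $y\geq1$. Lemma \ref{Z} now gives
\[
(n/m_\Lambda)'(y)\geq12e^{\pi(y-1)}>(1/m_\Z)'(y).
\]
Both $n/m_\Lambda$ and $1/m_\Z$ equal $4$ at $y=1$. Therefore $m_\Lambda<nm_\Z$ for $y>1$.
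\end{proof}

\begin{lemma}\label{value}
Let $\Lambda$ be unimodular and put $\beta=\pi\mu-\frac n4$. Then $\theta_\Lambda(1)\leq1+\frac n{12}$ under each of the following assumptions:
\[
\text{\rm(i) }\beta\geq3;\qquad\text{\rm(ii) }\beta\geq1.19\text{ and }n\geq64;\qquad\text{\rm(iii) }\beta\geq1.098\text{ and }n\geq71.
\]
\end{lemma}
\begin{proof}
Write $N=n/4$, $U=T-N$ and $\E=\E_1$. Then $U\geq\beta$ on nonzero vectors, and the identity $\E U=0$ says that
\begin{equation}\label{first}
\sum_{x\neq0}Ue^{-T}=N.
\end{equation}
In case (i) this gives $3(\theta_\Lambda(1)-1)\leq N$, as required.

In the other two cases $N\geq16$ and $\beta\geq1$. The function $t\mapsto\sum_x\exp(Nt-e^tT)$ is even. Its third and fifth derivatives vanish at $0$, which means that
\begin{gather*}
\E\,[U^3-3UT+T]=0,\\
\E\,[U^5-10U^3T+15UT^2+10U^2T-10T^2-5UT+T]=0.
\end{gather*}
Substituting $T=U+N$ and using $\E U=0$, we obtain $\E U^3=3\E U^2-N$ and
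\begin{equation}\label{fifth}
\E\,[U^5-10U^4+(25-10N)U^3+(40N-15)U^2]=10N^2-N.
\end{equation}
Put $s=N+5-U=2N+5-T$, so that $Ts=N^2+5N+5U-U^2$, and put
\[
K=4N^2+10N+15,\qquad L=2N^2+10N-1.
\]
Expanding $UT^2s^2$ and using \eqref{fifth}, we find
\[
\E\,[UT^2s^2]=-2N^2\,\E U^3+(10N^2+10N+15)\,\E U^2+10N^2-N=K\,\E U^2+LN.
\]
Hence $R=UT^2s^2-KUT-LT$ has expectation zero. It also vanishes at $x=0$, so $\sum_{x\neq0}Re^{-T}=0$. We claim that
\begin{equation}\label{claim}
R\geq8(N+3)^3(3-U)\qquad\text{whenever }U\geq\beta.
\end{equation}
This implies $\sum_{x\neq0}(3-U)e^{-T}\leq0$, and then \eqref{first} finishes the proof.

To prove \eqref{claim}, let $B=4N^2+30N-25$ and $C=26N^2+96N+167$. The identities
\[
8(N+3)^3-L-K(2N+5)=B+C,\qquad24(N+3)^3+LN=C(N+5)-187
\]
show that the difference of the two sides of \eqref{claim} is
\[
D=U(T^2s^2+Ks+B)-Cs+187.
\]
If $s\leq0$, then $T^2\geq(2N+5)^2\geq K$. Thus $T^2s^2+Ks\geq-K/4\geq-B$, and $D>0$. If $s>0$ and $U\geq8$, then $UK\geq C$, and again $D>0$.

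Finally, let $\beta\leq U\leq8$. Then $N+1\leq T\leq N+8\leq\frac23(2N+5)$. In this range $T^2s=T^2(2N+5-T)$ increases with $T$, so it is at least $(N+1)^2(N+4)$. Moreover $B\geq4N(N+5)\geq4Ns$. It follows that
\[
D\geq s\big(\beta(N^3+10N^2+23N+19)-C\big),
\]
which is nonnegative as soon as
\[
\beta\geq b(N):=\frac{26+96N^{-1}+167N^{-2}}{N+10+23N^{-1}+19N^{-2}}.
\]
For $N\geq16$ the numerator decreases and the denominator increases. Since $b(16)=1.1868\ldots$ and $b(71/4)=1.0973\ldots$, the claim holds in cases (ii) and (iii).
\end{proof}

The remaining lemmas are needed only for Theorem \ref{almostall}. The first says that $\PP_y$ cannot put much of its second moment into a small subspace. The positivity of the covariance in its proof is due to Regev and Stephens-Davidowitz \cite{RS1}; we include the short argument.

\begin{lemma}\label{subspace}
Let $\Lambda$ be unimodular, and let $x_W$ denote the orthogonal projection of $x$ to a subspace $W\subset\R^n$. Then $\E_y\,\pi\|x_W\|^2\leq\frac14\dim W$ for $y\geq1$.
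\end{lemma}
\begin{proof}
It suffices to show that $\E_y\,\pi\langle x,u\rangle^2\leq\frac14$ for every unit vector $u$. The Fourier transform of $(\pi\langle x,u\rangle^2-\frac14)e^{-\pi\|x\|^2}$ is its negative, so Poisson summation gives equality at $y=1$. The derivative of $\E_y\langle x,u\rangle^2$ with respect to $y$ is $-\pi\Cov(\langle x,u\rangle^2,\|x\|^2)$. Hence it is enough to prove that $\Cov(\langle x,u\rangle^2,\langle x,w\rangle^2)\geq0$ for every $w$.

Take independent $x,x'$ with distribution $\PP_y$, and put $a=x+x'$ and $a'=x-x'$. The pair $(a,a')$ runs over the pairs of lattice vectors congruent modulo $2\Lambda$, with weight proportional to $e^{-\pi y(\|a\|^2+\|a'\|^2)/2}$. Given their common class $c\in\Lambda/2\Lambda$, the vectors $a$ and $a'$ are thus independent and identically distributed. Since $\langle x,u\rangle^2-\langle x',u\rangle^2=\langle a,u\rangle\langle a',u\rangle$, the covariance equals
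\[
\tfrac12\E\big[\langle a,u\rangle\langle a,w\rangle\langle a',u\rangle\langle a',w\rangle\big]
=\tfrac12\E\Big[\big(\E[\langle a,u\rangle\langle a,w\rangle\mid c]\big)^2\Big]\geq0.\qedhere
\]
\end{proof}

\begin{lemma}\label{integral}
Let $\Gamma$ be an integral lattice of rank $r$. Then $\theta_\Gamma(y)\leq(1-e^{-\pi y/2})^{-r}$ for $y\geq1$, and $m_\Gamma(y)\leq20r^2e^{-\pi y}$ for $y\geq2$.
\end{lemma}
\begin{proof}
We may assume $r\geq1$. By \cite[Theorem 1.1]{RS2}, the number of vectors of norm $j\geq1$ in $\Gamma$ is at most $2\binom{r+2j-2}{2j-1}$. Put $\rho=e^{-\pi y/2}<\frac14$. Then
\[
\theta_\Gamma(y)\leq1+2\rho\sum_{j\geq1}\binom{r+2j-2}{2j-1}\rho^{2j-1}\leq(1-\rho)^{-r}.
\]
Now let $y\geq2$. If $r\rho\leq\frac12$, we bound the binomial coefficient by $r^{2j-1}$ and get
\[
m_\Gamma(y)\leq2\pi\sum_{j\geq1}jr^{2j-1}\rho^{2j}=\frac{2\pi r\rho^2}{(1-r^2\rho^2)^2}\leq12r\rho^2.
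\]
If $r\rho>\frac12$, the first assertion gives
\[
m_\Gamma(y)\leq\int_{y-1}^ym_\Gamma\leq\log\theta_\Gamma(y-1)\leq2re^{\pi/2}\rho\leq10r\rho\leq20r^2\rho^2.\qedhere
\]
\end{proof}

We now average over the set $\mathcal G$ of Theorem \ref{almostall}, which is a single genus. Averages of sums over single vectors were used by Conway and Thompson to find unimodular lattices of large minimal norm, and in \cite{OSB} to find large secrecy gains. We need sums over many vectors at once. Define
\[
Z_k(\Lambda,y)=\sum_{\substack{x_1,\dots,x_k\in\Lambda\\ \text{linearly independent}}}e^{-y(T(x_1)+\dots+T(x_k))}.
\]

We use Siegel's theorem \cite{Si} in the following form. Let $n>k+1$, let $G$ be a positive definite integral $k\times k$ matrix, and let $r(\Lambda,G)$ be the number of $k$-tuples in $\Lambda$ with Gram matrix $G$. Then
\begin{equation}\label{siegel}
\sum_{\Lambda\in\mathcal G}\frac{r(\Lambda,G)}{|\Aut\Lambda|}
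=\alpha_\infty(G)\prod_p\alpha_p(G)\cdot\sum_{\Lambda\in\mathcal G}\frac1{|\Aut\Lambda|}.
\end{equation}
Here $\alpha_\infty(G)$ is the density, with respect to $\prod_{i\leq j}dG_{ij}$, of the image of Lebesgue measure on $\R^{n\times k}$ under $X\mapsto X^{t}X$. It is a constant multiple of $(\det G)^{(n-k-1)/2}$. The local density $\alpha_p(G)$ is the limit of
\[
\delta_\ell(G)=\ell^{k(k+1)/2-nk}\,\#\{(x_i)\in(\Lambda/\ell\Lambda)^k:\langle x_i,x_j\rangle\equiv G_{ij}\ (\mathrm{mod}\ \ell)\text{ for all }i,j\}
\]
as $\ell$ runs through the powers of $p$, where $\Lambda$ is any member of $\mathcal G$.

\begin{lemma}\label{mean}
If $k\geq1$, $n\geq4k+2$ and $y>0$, then
\[
\frac1{|\mathcal G|}\sum_{\Lambda\in\mathcal G}Z_k(\Lambda,y)\leq2\cdot4^k\,(2n)!\;e^{2\pi yk^{7/4}}\,y^{-nk/2}.
\]
\end{lemma}
\begin{proof}
We first show that $\delta_\ell(G)\leq4^k$ for every $\ell$. As $\delta_\ell$ is multiplicative in $\ell$, this gives $\prod_p\alpha_p(G)\leq4^k$. Detecting the congruences by additive characters, we have $\delta_\ell(G)\leq\sum_t|g(t)|$. Here $t=(t_{ij})_{i\leq j}$ has entries in $\ell^{-1}\Z/\Z$, and $g(t)$ is the average of $\exp(2\pi\sqrt{-1}\sum_{i\leq j}t_{ij}\langle x_i,x_j\rangle)$ over $(\Lambda/\ell\Lambda)^k$.

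Let $S$ be the symmetric matrix over $\Q/\Z$ with $S_{ij}=t_{ij}$ for $i<j$ and $S_{ii}=2t_{ii}$. Let $M$ be the kernel of $S\colon\Z^k\to(\Q/\Z)^k$, and let $\nu$ be its index. Expand $|g(t)|^2$ as an average over tuples $(x_i+w_i)$ and $(x_i)$, and average over the $x_i$ first. Only those $(w_i)$ survive for which $(\langle e,w_j\rangle)_j\in M$ for each vector $e$ of a basis of $\Lambda$. Since $\Lambda$ is unimodular, these $n$ vectors are independent and uniformly distributed in $(\Z/\ell\Z)^k$. Thus $|g(t)|^2\leq\nu^{-n}$.

Each $S$ arises from at most $2^k$ choices of $t$. Each $M$ arises from at most $\nu^k$ matrices $S$, this being the number of homomorphisms from $\Z^k/M$ to $(\Q/\Z)^k$. The classical formula for the zeta function of the subgroups of finite index in $\Z^k$ now yields
\[
\delta_\ell(G)\leq2^k\sum_M[\Z^k:M]^{k-n/2}=2^k\prod_{j=0}^{k-1}\zeta\Big(\frac n2-k-j\Big)\leq(2\zeta(2))^k\leq4^k.
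\]

Next put $f(G)=\alpha_\infty(G)e^{-\pi y\tr G}$. The integral of $f$ over the cone of positive definite matrices is a Gaussian integral over $\R^{n\times k}$, and equals $y^{-nk/2}$. To compare it with the sum over integral $G$, let $H$ be a random symmetric matrix whose entries $H_{ij}$, $i\leq j$, are independent and uniform in $[-\frac12,\frac12)$. A term $H_{ab}H_{bc}H_{cd}H_{da}$ of $\tr H^4$ has mean zero unless $a=c$ or $b=d$. So $\tr H^4$ has mean at most $k^3/8$, and the set $\mathcal H$ of those $H$ with operator norm at most $k^{3/4}$ has volume at least $\frac12$.

For $H\in\mathcal H$ the matrix $k^{3/4}I+H$ is positive semidefinite, with trace at most $2k^{7/4}$. Adding it to $G$ does not decrease the determinant, so
\[
f(G)\leq e^{2\pi yk^{7/4}}f(G+k^{3/4}I+H).
\]
The sets $G+k^{3/4}I+\mathcal H$ are disjoint for distinct integral $G$. Integrating over $\mathcal H$ and summing, we get $\sum_Gf(G)\leq2e^{2\pi yk^{7/4}}y^{-nk/2}$.

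Finally, the order of a finite subgroup of $\mathrm{GL}_n(\Z)$ divides $(2n)!$ by a theorem of Minkowski \cite{Mi}. Thus $1\leq|\Aut\Lambda|\leq(2n)!$. Since $Z_k(\Lambda,y)=\sum_Gr(\Lambda,G)e^{-\pi y\tr G}$, the lemma follows from \eqref{siegel}.
\end{proof}

\begin{definition}
Let $0<\varepsilon\leq\frac1{25}$. A unimodular lattice $\Lambda$ of dimension $n$ is \emph{$\varepsilon$-steep} if $v_\Lambda(y)>n^{3/2}$ for every $y\geq1$ with $m_\Lambda(y)\geq\varepsilon n$.
\end{definition}

The following lemma is the main step towards Theorem \ref{almostall}.

\begin{lemma}\label{steep}
Fix $0<\varepsilon\leq\frac1{25}$. If $n$ is sufficiently large, at most $e^{-0.28\varepsilon n^2}|\mathcal G|$ members of $\mathcal G$ fail to be $\varepsilon$-steep.
\end{lemma}
\begin{proof}
Suppose that $y\geq1$, $m_\Lambda(y)\geq\varepsilon n$ and $v_\Lambda(y)\leq n^{3/2}$. Let $k=\lfloor3\varepsilon n\rfloor$ and
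\[
J=\{x\in\Lambda:|T(x)-m_\Lambda(y)|\leq n^{7/8}\}.
\]
Chebyshev's inequality gives $\PP_y(J)\geq1-n^{-1/4}$. If $W$ is a subspace of dimension less than $k$, then Lemma \ref{subspace} gives
\[
(\varepsilon n-n^{7/8})\,\PP_y(J\cap W)\leq\E_y\,\pi\|x_W\|^2\leq\tfrac34\varepsilon n.
\]
Hence $\PP_y(J\setminus W)\geq\frac15$ for all such $W$, once $n$ is large in terms of $\varepsilon$. Drawing $k$ independent samples one after another, we conclude that with probability at least $5^{-k}$ they all lie in $J$ and are linearly independent.

On $J$ we have $T\leq m_\Lambda(1)+n^{7/8}=\frac n4+n^{7/8}$. Since $\theta_\Lambda(y)\geq1$, each $x\in J$ has probability at most $e^{-T(x)}\leq e^{-2T(x)}e^{n/4+n^{7/8}}$. Therefore
\[
Z_k(\Lambda,2)\geq5^{-k}e^{-k(n/4+n^{7/8})}=e^{-nk/4-o(n^2)}.
\]
By Lemma \ref{mean}, the average of $Z_k(\Lambda,2)$ over $\mathcal G$ is at most $2^{-nk/2}e^{o(n^2)}$. Markov's inequality bounds the proportion of such $\Lambda$ by
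\[
\exp\Big(-3\varepsilon\Big(\frac{\log2}2-\frac14\Big)n^2+o(n^2)\Big),
\]
and $3(\frac12\log2-\frac14)=0.2897\ldots$.
\end{proof}

\section{Proofs of the main theorems}
The lattice $E_8$ shows how the first proof works. For it, \eqref{first} gives $\theta_{E_8}(1)-1\leq2/(2\pi-2)<\frac8{12}$, and Lemma \ref{test} applies without any further knowledge of the theta series. The theta series has to be examined only in two short ranges of dimensions.

\begin{proof}[Proof of Theorem \ref{extremal}]
Parts (b) and (c) follow from Lemma \ref{test} and cases (i) and (ii) of Lemma \ref{value}.

Let $\Lambda$ be extremal. Then $\mu\geq(n+1)/12$, so for $n\geq71$ we have
\[
\pi\mu-\frac n4\geq\frac{\pi(n+1)}{12}-\frac n4\geq6\pi-\frac{71}4=1.0995\ldots,
\]
and Lemmas \ref{value}(iii) and \ref{test} apply. Part (c) covers $64\leq n\leq70$, because $24\pi>75$. Part (b) covers $n\leq13$, $24\leq n\leq38$ and $48\leq n\leq63$, because $8\pi>25$. We are left with $14\leq n\leq23$ and $39\leq n\leq47$.

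Here we use the reduction of \cite{EH}. Let $\vartheta_2,\vartheta_3,\vartheta_4$ be the Jacobi theta functions, and put $z=\vartheta_2^4\vartheta_4^4/\vartheta_3^8$. The theta series of a unimodular lattice has the form
\[
\Theta_\Lambda=\vartheta_3^n\,P(z),\qquad P(z)=\sum_{j=0}^{\lfloor n/8\rfloor}c_jz^j
\]
(see \cite{CS}), so that $\Xi_\Lambda=1/P(z)$. We put $c_j=0$ for $j>n/8$. We have $z=\lambda(1-\lambda)$, where
\[
\lambda=\frac{\vartheta_4^4(yi)}{\vartheta_3^4(yi)}=\prod_{j\geq1}\Big(\frac{1-e^{-\pi(2j-1)y}}{1+e^{-\pi(2j-1)y}}\Big)^8
\]
increases strictly from $\frac12$ towards $1$ on $[1,\infty)$. Thus $z$ decreases strictly from $\frac14$ towards $0$, and it suffices to show that $P'<0$ on $[0,\frac14]$.

If $\mu\geq2$ and $\Lambda$ has $N_2$ vectors of norm $2$, comparison of coefficients gives
\[
c_0=1,\qquad c_1=-\frac n8,\qquad c_2=\frac{N_2+2n(n-23)}{256}.
\]
Let $14\leq n\leq23$. The classification of root systems gives $N_2\leq2n^2$ for $n\geq12$; see \cite[Theorem 4.1]{RS2}. As $P$ has degree at most $2$, on $[0,\frac14]$ we get
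\[
P'(z)\leq-\frac n8+\frac{n(2n-23)}{256}=\frac{n(2n-55)}{256}<0.
\]

Now let $39\leq n\leq47$, so that $\mu\geq4$ and $P$ has degree at most $5$. The absence of vectors of norms $2$ and $3$ gives
\[
c_2=\frac{n(n-23)}{128},\qquad c_3=-\frac{n(n^2-69n+1208)}{3072}.
\]
In particular $0<-256c_3<682$. We bound $c_4$ and $c_5$ by means of the shadow $\mathcal S$, the set of halves of the characteristic vectors of $\Lambda$. It is a coset of $\Lambda$ with $\mathcal S=-\mathcal S$. By \cite{CS}, its theta series is
\begin{align*}
\Theta_{\mathcal S}(\tau)&=\sum_j(-1)^jc_j\,\vartheta_4(2\tau)^{8j}\vartheta_2(\tau)^{n-8j}\\
&=\sum_j(-1)^jc_j\,2^{n-8j}Q^{n/8-j}(1-2Q)^{8j}(1+Q)^{n-8j}\big(1+O(Q^3)\big),
\end{align*}
where $Q=e^{2\pi i\tau}$. For $n\geq40$ it follows that $\mathcal S$ has $-2^{n-40}c_5$ vectors of norm $(n-40)/4$. If $u\neq\pm w$ were two of them, then $u+w$ and $u-w$ would be nonzero vectors of $\Lambda$ whose norms add up to $n-40<8$. This is impossible, so $-2\leq c_5\leq0$. For $n=39$ we have $c_5=0$.

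The coefficient of $Q^{n/8-3}$ in $\Theta_{\mathcal S}$ is
\[
2^{n-32}\Big(-256c_3-(96-n)c_4-\frac{\gamma c_5}{256}\Big),\qquad\gamma=3120-80(n-40)+\frac{(n-40)(n-41)}2.
\]
This coefficient is nonnegative, and $0<\gamma\leq3120$ for $40\leq n\leq47$. Hence $c_4\leq(682+25)/49<15$. Discarding the nonpositive terms with $c_3$ and $c_5$, we obtain on $[0,\frac14]$
\[
P'(z)\leq-\frac n8+\frac{n(n-23)}{256}+\frac{15}{16}=\frac{240-n(55-n)}{256}<0,
\]
because $n(55-n)\geq376$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{almostall}]
Let $\Lambda$ be $\varepsilon$-steep, and define $y_*>1$ by $m_\Lambda(y_*)=\varepsilon n$. On $[1,y_*]$ we have $m_\Lambda'<-n^{3/2}$. Hence $y_*\leq1+\frac14n^{-1/2}$, and by Lemma \ref{Z}
\begin{equation}\label{near}
m_\Lambda(y)<\frac n4-n^{3/2}(y-1)\leq\frac n4e^{-\pi(y-1)}\leq nm_\Z(y)\qquad(1<y\leq y_*).
\end{equation}
Beyond this point we have
\begin{equation}\label{beyond}
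m_\Lambda(y)<\varepsilon n\qquad(y>y_*).
\end{equation}

(a) Take $\varepsilon=\frac1{25}$. Since $0.28\varepsilon>\frac1{100}$, Lemma \ref{steep} reduces our task to showing that $\Xi_\Lambda(y)<\Xi_\Lambda(1)$ for $y>1$ whenever $\Lambda$ is $\varepsilon$-steep and $n$ is large. For $y\leq y_*$ this follows from \eqref{basic} and \eqref{near}. For larger $y$ we use the numerical bounds
\[
\log\theta_\Z(1)>0.0828,\qquad\log\theta_\Z(5/2)<0.001,\qquad-\log(1-e^{-5\pi/4})<0.02.
\]
For $y_*\leq y\leq\frac52$, \eqref{beyond} gives $\log\Xi_\Lambda(y)-\log\Xi_\Lambda(y_*)\leq n\psi(y)$, where
\[
\psi(y)=\varepsilon(y-y_*)+\log\theta_\Z(y)-\log\theta_\Z(y_*).
\]
The function $\psi$ is convex and vanishes at $y_*$, and $\psi(\frac52)\leq0.06+0.001-0.0828+o(1)<0$. So $\Xi_\Lambda(y)\leq\Xi_\Lambda(y_*)<\Xi_\Lambda(1)$ on this interval.

Next, \eqref{beyond} and Lemma \ref{integral} give
\[
\log\theta_\Lambda(1)=\int_1^{5/2}m_\Lambda(y)\,dy+\log\theta_\Lambda(5/2)\leq\frac{\sqrt n}{16}+0.06n+0.02n.
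\]
Hence $\log\Xi_\Lambda(1)>0.002n$ for large $n$. For $y\geq\frac52$, on the other hand, $\log\Xi_\Lambda(y)\leq n\log\theta_\Z(y)<0.001n$. This proves (a).

(b) Take $\varepsilon=\frac1{2500}$, so that $\varepsilon<\frac14e^{-2\pi}\leq m_\Z(3)$. If $\Lambda$ is $\varepsilon$-steep, then \eqref{near} and \eqref{beyond} give $m_\Lambda<nm_\Z$ on $(1,3]$.

To treat $y\geq3$, let $\Gamma$ be the sublattice generated by the vectors with $T\leq n/6$, and put $k=\lceil\sqrt n/2\rceil$. If the rank of $\Gamma$ exceeds $\sqrt n/2$, then $Z_k(\Lambda,3)\geq e^{-nk/2}$. By Lemma \ref{mean} and Markov's inequality, the proportion of $\mathcal G$ for which this happens is at most
\[
\exp\Big(-\frac{\log3-1}4\,n^{3/2}+O(n\log n)\Big),\qquad\text{where }\frac{\log3-1}4=0.0246\ldots.
\]
Together with Lemma \ref{steep}, this shows that all but $e^{-n^{3/2}/50}|\mathcal G|$ members of $\mathcal G$ are $\varepsilon$-steep and have $\operatorname{rank}\Gamma\leq\sqrt n/2$.

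Let $\Lambda$ be such a lattice and let $y\geq3$. Lemma \ref{integral} gives $m_\Gamma(y)\leq5ne^{-\pi y}$ and $\theta_\Lambda(1)\leq e^{n/4}$. For $n\geq114$ it follows that
\[
\sum_{T(x)>n/6}Te^{-yT}\leq e^{-(y-1)n/6}\cdot\frac n4\,\theta_\Lambda(1)\leq\frac n4e^{-(y-1)n/24}\leq\frac n4e^{-\pi y}.
\]
Since $\theta_\Lambda\geq\theta_\Gamma$ and $e^\pi/4>5.25$, we conclude that
\[
m_\Lambda(y)\leq m_\Gamma(y)+\frac n4e^{-\pi y}\leq5.25\,ne^{-\pi y}<\frac n4e^{-\pi(y-1)}\leq nm_\Z(y).
\]
Thus $m_\Lambda<nm_\Z$ on all of $(1,\infty)$, and $\Xi_\Lambda$ is unimodal.
\end{proof}

\section{Tests for a given unimodular lattice}
The method of \cite{EH} decides the conjecture for a lattice whose theta series is known completely. Lemma \ref{test} asks for less: any estimate which shows that
\[
\Theta_\Lambda(i)\leq1+\frac n{12}
\]
proves the conjecture for $\Lambda$. Secrecy functions multiply under orthogonal sums, so the conjecture also holds for every orthogonal sum of such lattices, of lattices from Theorem \ref{extremal} and of copies of $\Z$. The condition is not necessary. For instance, $E_8\oplus E_8\oplus E_8$ has a unimodal secrecy function, although its theta series takes the value $3.08\ldots$ at $i$.

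The proof of Theorem \ref{almostall} gives a second test, in terms of successive minima. By the proof of Lemma \ref{steep}, a lattice of large dimension which is not $\frac1{25}$-steep contains $\lfloor3n/25\rfloor$ linearly independent vectors with $T\leq\frac n4+n^{7/8}$. Hence, for all sufficiently large $n$, the conjecture holds for every unimodular lattice whose vectors of norm at most $\frac n{4\pi}+n^{7/8}$ span a space of dimension at most $n/9$.

\end{document}
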